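# List estimation of sparse covariance matrices with compositional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Microbiome studies record proportions, and proportions do not determine the covariance matrix of the underlying log abundances. Molstad, Ekvall and Suder gave error bounds for estimating this matrix when the largest fraction $\rho$ of nonzero entries in a row tends to zero. In this article, we determine how far that assumption can be relaxed. Let $K(\rho)$ be the largest number of covariance matrices of sparsity $\rho$, in any dimension, that give the same log-ratio variances. We show that $K(\rho)$ is one for $\rho\le 1/4$, two for $1/4<\rho\le1/3$, and infinite for $\rho\ge1/2$. Our main result is that, as $\rho\uparrow1/2$,
$$\frac{1-o(1)}{1-2\rho}\le\log_2K(\rho)\le\frac{4+o(1)}{1-2\rho}.$$
The count is the same for any number of populations with a shared sparsity pattern. For fixed $\rho<1/2$ and bounded log abundances, a polynomial-time algorithm gives a list of $K(\rho)$ estimates. With high probability, one of them converges at the rate that thresholding attains with observed abundances. No shorter list is uniformly consistent.

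## 1 Introduction

Sequencing a microbial community reveals the share of each taxon, but not its amount. If $W\in(0,\infty)^p$ holds the latent abundances, one observes $X=W/\sum_kW_k$. Dependence among taxa is commonly described by the basis covariance matrix $\Omega^*=\mathrm{Cov}(\log W)$. The data identify the variation matrix (Aitchison, 2003), with entries
$$\Theta^*_{jk}=\mathrm{Var}\{\log(X_j/X_k)\}=\Omega^*_{jj}+\Omega^*_{kk}-2\Omega^*_{jk}.\tag{1}$$
Equation (1) leaves the diagonal $\omega^*$ of $\Omega^*$ undetermined, and sparsity is the usual remedy.

Cao, Lin and Li (2019) showed that, for $p\ge5$, a bound on the total number of correlated pairs gives identifiability exactly when it is below $(p-1)/2$. Molstad, Ekvall and Suder (2022), henceforth MES, instead restrict each row. They consider $H$ populations with at least $n$ observations each, and assume that each taxon is correlated, in any of the populations, with only $o(p)$ others. For bounded log abundances, their Theorem 5.2 bounds the Frobenius error of a convex estimator by a multiple of $\sqrt{p(H+\log p)/n}$ on the diagonal and $p\sqrt{(H+\log p)/n}$ off the diagonal. Their Theorem 5.1 treats one population with sub-Gaussian log abundances.

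The $o(p)$ condition excludes a group of mutually correlated taxa that makes up a fixed share of the community. Two of the three simulation models in MES contain such groups, of sizes $p/4$ and $p/2$. We therefore ask what can be learned when a fixed fraction $\rho$ of each row may be nonzero.

In this article, we show that the conclusions of MES can be attained for every $\rho\le1/4$, and by no estimator for larger $\rho$. For $1/4<\rho<1/2$, the data still determine the truth up to a list whose length $K(\rho)$ depends on neither $p$ nor $H$. We find $K(\rho)$ exactly for $\rho\le1/3$, and we find $\log K(\rho)$ to within an asymptotic factor of four as $\rho\uparrow1/2$. Under the tail conditions of MES, $K(\rho)$ is also exactly the shortest list length that permits uniformly consistent estimation.

## 2 Identifiability

### 2.1 Counting sparse basis covariance matrices

Write $[p]=\{1,\dots,p\}$. As in MES, we stack symmetric matrices $\Omega_{(1)},\dots,\Omega_{(H)}$ into a tensor $\boldsymbol\Omega$ with fibers $\boldsymbol\Omega_{\cdot jk}\in\mathbb R^H$. Its diagonal part is $\boldsymbol\omega$ and its off-diagonal part is $\boldsymbol\Omega^-$. Applying (1) to each slice gives its variation tensor $\boldsymbol\Theta$.

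Let $\tilde s_j$ be the number of $k\ne j$ with $\boldsymbol\Omega_{\cdot jk}\neq0$, and let $\tilde s=\sum_j\tilde s_j$. For $0<\rho\le1$, call $\boldsymbol\Omega$ **$\rho$-sparse** if
$$1+\max_j\tilde s_j\le\rho p .$$
Define $K_H(\rho)$ as the supremum, over $p$ and $\boldsymbol\Theta$, of the number of $\rho$-sparse tensors with positive definite slices and variation tensor $\boldsymbol\Theta$. Throughout, $K=K_1$ and $\kappa=1-2\rho$.

**Theorem 2.1.**

(i) *$K(\rho)=1$ for $\rho\le1/4$, $K(\rho)=2$ for $1/4<\rho\le1/3$, and $K(\rho)=\infty$ for $\rho\ge1/2$.*

(ii) *If $\rho<1/2$, then $K(\rho)\ge\binom{M}{\lfloor M/2\rfloor}$ for every positive integer $M<1/\kappa$.*

(iii) *There is an absolute constant $C$ such that, for all $0<\rho<1/2$,*
$$\frac1\kappa-\log_2\frac4\kappa\ \le\ \log_2K(\rho)\ \le\ \frac4\kappa+C\log^2\frac e\kappa .$$

Taking $M=3$ in (ii) shows that $1/3$, like $1/4$ and $1/2$, is an exact transition point.

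The theorem is a statement about linear equations. Let $c=(c_{jk})$ be a symmetric array of vectors in $\mathbb R^H$ with $c_{jj}=0$. Given $\eta\ge0$ and $a=(a_1,\dots,a_p)\in(\mathbb R^H)^p$, the *agreement graph* of $a$ joins $j\ne k$ when
$$\|a_j+a_k-c_{jk}\|_2\le\eta.$$
We call $a$ an **$\eta$-solution** if this graph has minimum degree at least $(1-\rho)p=(1+\kappa)p/2$. A **solution** is a $0$-solution. By (1), a tensor is determined by $\boldsymbol\Theta$ and its diagonal. It is $\rho$-sparse exactly when its diagonal is a solution for $c=\boldsymbol\Theta$.

Thus each index $k$ casts a vote $c_{jk}-a_k$ for the value of $a_j$, and the correct value wins by a margin $\kappa$. A poll needs about $\kappa^{-2}$ votes to detect such a margin, which suggests an exponent of order $\kappa^{-2}$. For the same equations modulo two, an exponent that large is unavoidable.

**Proposition 1.** *There is an absolute constant $b>0$ such that, for all large $p$ and $\kappa=b/\sqrt p$, some array $c$ over $\mathbb Z/2\mathbb Z$ has at least $1.2^{\,b^2/\kappa^2}$ solutions.*

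The upper bound in Theorem 2.1 must therefore use a property of the real line. We use its order: if $u>u'$ and $r>l$, then $u+r\ne u'+l$. This leads to a test between two candidate values of $a_j$ that needs only about $\kappa^{-1}$ votes.

### 2.2 Positive definiteness and shared sparsity

The estimator of MES enforces positive definiteness and encourages shared zeros. Only the second feature affects the worst-case count.

**Proposition 2.** *For every $H$ and $\rho$:*

(a) *$K_H(\rho)$ is unchanged if the slices are only required to be symmetric.*

(b) *$K_H(\rho)=K(\rho)$.*

(c) *If $\rho$-sparsity is imposed on each slice separately, the count is $K(\rho)^H$.*

For $1/4<\rho<1/2$, a shared pattern thus removes an ambiguity that would otherwise grow exponentially with the number of populations.

### 2.3 Existing results

Cao, Lin and Li (2019) treat nonidentifiability as an approximation error that vanishes under sufficiently strong sparsity. Neither their error bounds nor those of MES give consistency at a fixed $\rho>0$. Abo Khamis et al. (2014) study lists of sparse solutions of linear systems, but under a constraint on the total number of nonzero entries.

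The closest counting result we know is Corollary 2.3 of Bilu et al. (2012). It uses polling to show that a dense Max-Cut instance on $p$ vertices has at most $p^{O(\kappa^{-2})}$ cuts with local margin $\kappa$. For our equations, Theorem 2.1 removes the dependence on $p$ and gives the optimal order of the exponent. Proposition 2(b) is analogous to the bounds for interleaved codes of Gopalan, Guruswami and Raghavendra (2011).

Lists of estimates are used in clustering and robust statistics (Balcan, Blum and Vempala, 2008; Charikar, Steinhardt and Valiant, 2017), including covariance estimation with a majority of outliers (Ivkov and Kothari, 2022). In our setting no observation is corrupted, and the ambiguity comes from normalization alone.

Several of our tools are borrowed. Counting by entropy, with coordinates revealed at random, follows Radhakrishnan (1997). Using order to limit coincidences among sums recalls Erdős (1945). The sampling and voting steps of Section 3 adapt methods for dense constraint problems (Arora, Karger and Karpinski, 1999; Karpinski and Schudy, 2009; Méot et al., 2021).

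## 3 Computation

Fix $\rho<1/2$ and write $\|a\|_\infty=\max_j\|a_j\|_2$. Our algorithm relies on the fact that noise cannot create additional well-separated solutions.

**Proposition 3.** *There is a finite $D$, depending only on $\rho<1/2$, with the following property. For all $p$, $H$, $c$ and $\eta$, among any $K(\rho)+1$ $\eta$-solutions there are two within distance $D\eta$ in $\|\cdot\|_\infty$.*

For points $v_1,\dots,v_m\in\mathbb R^H$, let $\operatorname{med}_iv_i$ be the $v_i$ at the center of the smallest ball, centered at one of the points, that contains more than half of them (see Hsu and Sabato, 2016). If more than half of the points are within $r$ of some $v$, this ball has radius at most $2r$ and contains one of those points. Hence
$$\|\operatorname{med}_iv_i-v\|_2\le3r.\tag{2}$$

Let $t$ be the least integer $t\ge3$ with
$$te^{-\kappa(t-2)/4}+(2/\kappa)e^{-\kappa^2t/2}\le1/2.\tag{3}$$
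Let $\widehat{\boldsymbol\Theta}$ hold the sample variances of the log-ratios in each population, with the sample size as divisor.

**Algorithm 1.** The inputs are $c=\widehat{\boldsymbol\Theta}$, the sparsity $\rho$, and tuning parameters $\delta$ and $\gamma$.

1. Repeat the following $\lceil\log_2p\rceil$ times. Draw $k_1,\dots,k_t$ independently and uniformly from $[p]$. For every way of assigning a pair $(l_i,l_i')$ of drawn indices to each $i\in[t]$:
   - set $v_i=(c_{k_il_i}+c_{k_il_i'}-c_{l_il_i'})/2$ for $i\in[t]$;
   - set $w_j=\operatorname{med}_{i\in[t]}(c_{jk_i}-v_i)$ for $j\in[p]$;
   - set $a_j=\operatorname{med}_{k\in[p]}(c_{jk}-w_k)$ for $j\in[p]$;
   - keep $a$ if it is a $53\delta$-solution.
2. Order the kept candidates by farthest-first traversal (Gonzalez, 1985). That is, start with any candidate, and repeatedly append one farthest in $\|\cdot\|_\infty$ from the set already chosen.
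3. For each candidate $a$, in this order, output the tensor with diagonal $a$ and off-diagonal fibers $(a_j+a_k-c_{jk})/2$, after setting to zero the off-diagonal fibers of norm at most $\gamma$.

For fixed $\rho$, there are $O(\log p)$ candidates, and the cost is $O(Hp^3\log p)$ operations. The algorithm does not need the value of $K(\rho)$.

## 4 Statistical properties

### 4.1 Error bounds for the list estimator

We observe independent samples from $H$ populations. Each consists of at least $n$ independent and identically distributed compositions. We use the following assumptions.

- **B1.** (Bounded log abundances). In every population, $|\log W_j|\le L$ for all $j$.
- **B2.** (Sub-Gaussian log abundances). $H=1$, $\log p\le n$, and each $\log W_j$ has sub-Gaussian norm at most $L$.
- **B3.** (Proportional sparsity). $\boldsymbol\Omega^*$ is $\rho$-sparse.

Assumptions B1 and B2 are the two tail conditions of MES. Assumption B3 replaces their $o(p)$ condition.

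**Theorem 4.1.** *Suppose B3 holds with $\rho<1/2$, together with B1 or B2. Set*
$$\delta=c_0L^2\sqrt{\frac{H+\log p}{n}},\qquad\gamma=c_1\delta,$$
*where $c_0$ is a sufficiently large absolute constant and $c_1$ is sufficiently large depending only on $\rho$. With probability at least $1-2/p$, one of the first $K(\rho)$ outputs $\widehat{\boldsymbol\Omega}$ of Algorithm 1 vanishes on every zero off-diagonal fiber of $\boldsymbol\Omega^*$ and satisfies*
$$\max_{j,k}\|\widehat{\boldsymbol\Omega}_{\cdot jk}-\boldsymbol\Omega^*_{\cdot jk}\|_2\le2\gamma,\qquad\|\widehat{\boldsymbol\omega}-\boldsymbol\omega^*\|_F\le\gamma\sqrt p,\qquad\|[\widehat{\boldsymbol\Omega}-\boldsymbol\Omega^*]^-\|_F\le2\gamma\sqrt{\tilde s}.$$

Up to constants, these are the usual bounds for thresholding the sample covariances of observed log abundances. For $\rho\le1/4$ the list has one member, so it is an ordinary estimator.

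The off-diagonal bound has $\sqrt{\tilde s}$ where the bound of MES has $p$. For $H=1$, MES suggested this rate but did not prove it. We obtain it for Algorithm 1, and make no claim about their estimator.

If all eigenvalues of the $\Omega^*_{(h)}$ are at least $\epsilon>0$, each output slice can be projected onto $\{\Omega\succeq\epsilon I_p\}$. Projection is nonexpansive, so this gives positive definite estimates with total Frobenius error at most $2\gamma\sqrt{\tilde s+p}$ for the good member. Exact zeros may be lost.

### 4.2 Lower bound for shorter lists

The next result shows that the length $K(\rho)$ cannot be reduced even by one.

**Theorem 4.2.** *Fix $\rho\in(1/4,1]$ and an integer $1\le m<K(\rho)$. There are $b>0$, $L<\infty$ and an integer $p_0$, depending only on $\rho$ and $m$, with the following property. Let $p=rp_0$ for an integer $r\ge2$, and let $H$ and the sample sizes be arbitrary. For any procedure, possibly randomized, that returns $m$ tensors, there is a model satisfying B1 and B3, with all $\Omega^*_{(h)}\succeq I_p$, under which*
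$$\Pr\Big\{\text{every returned tensor has }\|\widehat{\boldsymbol\omega}-\boldsymbol\omega^*\|_F\ge b\sqrt{Hp}\Big\}\ge\frac1{m+1}.$$
*The same statement holds for the inequality $\|[\widehat{\boldsymbol\Omega}-\boldsymbol\Omega^*]^-\|_F\ge bp\sqrt H$.*

These errors are of constant order per entry, whatever the sample size. Taking $m=1$, no estimator can satisfy the conclusions of Theorems 5.1 and 5.2 of MES over the $\rho$-sparse class once $\rho>1/4$. For $\rho\ge1/2$, no list of fixed length can do so.

## 5 Discussion

The row sparsity assumption of MES can be relaxed to one quarter for a single estimate, and to any fraction below one half for a bounded list. In the latter range, a little outside information resolves the ambiguity. Two distinct solutions differ in more than $\kappa p$ coordinates (Section A.2). Hence $\boldsymbol\Theta^*$ and the true variances of $m$ independently and uniformly chosen taxa determine $\boldsymbol\Omega^*$, except with probability at most $K(\rho)e^{-\kappa m}$.

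Two questions remain. First, we have not found the leading constant in $\log_2K(\rho)$. It lies between one and four, and we suspect that it is one. Second, the constants in Proposition 3 and in the running time are very large. Algorithm 1 establishes what is possible in polynomial time, and a practical method would need further work.

## Appendix: Proofs

We use one observation repeatedly. When $\rho<1/2$, any two subsets of $[p]$ of size at least $(1+\kappa)p/2$ share at least $\kappa p$ elements. So, in the agreement graph of a solution,
$$\text{each }j\text{ forms a triangle with at least }\kappa p^2/2\text{ ordered pairs }(k,l).\tag{4}$$

### A.1 Proofs of Propositions 1 and 2

*Proposition 1.* Riordan and Selby (2000) prove the following. For fixed real $x$, the random graph $G(p,1/2)$ has maximum degree at most $(p+x\sqrt p)/2$ with probability $\{\phi(x)+o(1)\}^p$, where $\phi$ is continuous and $\phi(0)=0.6102\ldots$.

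Choose $b>0$ with $\phi(-2b)>0.6$, and let the $c_{jk}$, $j<k$, be independent fair bits. For each of the $2^p$ vectors $a$, the violated equations form a copy of $G(p,1/2)$. For large $p$, maximum degree at most $p/2-b\sqrt p\le\rho p-1$ makes $a$ a solution. The expected number of solutions is therefore at least $1.2^p$. ∎

*Proposition 2.* Given finitely many tensors with a common variation tensor, add the same large multiple of $I_p$ to all their slices. They remain distinct, keep their off-diagonal entries, and still share a variation tensor. This proves (a), so $K_H(\rho)$ is the supremum of the number of solutions over all $p$ and $c$.

Given finitely many solutions in $\mathbb R^H$, choose a linear functional that is injective on the finite set of their coordinates $a_j$. Applying it to the solutions and to $c$ gives equally many real solutions. Conversely, $\mathbb R$ embeds in $\mathbb R^H$. This proves (b).

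In (c), the set being counted is a product over the slices. Its size is at most $K(\rho)^H$, and using the same variation matrix in every slice gives the matching lower bound. ∎

### A.2 Proof of Theorem 2.1(i) and (ii)

By Proposition 2, it suffices to count real solutions.

*Part (ii).* Split $[p]$ into $M$ blocks of even size $d=p/M$. Put $c_{jk}=1$ when $j$ and $k$ lie in different blocks. If $M$ is odd, put $c_{jk}=0$ within blocks. If $M$ is even, split each block into equal halves, and put $c_{jk}=0$ within a half and $c_{jk}=2$ between the two halves.

Let $a$ be the indicator of a union of $\lfloor M/2\rfloor$ blocks. The degree of $j$ in its agreement graph is as follows.

| | $a_j=1$ | $a_j=0$ |
|---|---|---|
| $M$ odd | $(M+1)d/2$ | $(M-1)d/2+d-1$ |
| $M$ even | $Md/2+d/2$ | $Md/2+d/2-1$ |

Every entry is at least $(1+1/M)p/2-1$. Since $1/M>\kappa$, all $\binom M{\lfloor M/2\rfloor}$ choices of $a$ are solutions when $d$ is large.

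*Two solutions force $\rho>1/4$.* Suppose $a\ne a'$ are solutions, and let $N(v)$ count the $k$ with $a_k-a_k'=v$. Take any $j$ with $v=a_j-a_j'\neq0$. The neighborhoods of $j$ in the two agreement graphs lie in $[p]\setminus\{j\}$, so they share at least $\kappa p+1$ indices. Each shared index has $a_k-a_k'=-v$. Thus $N(-v)\ge\kappa p+1$. We may choose $j$ so that $N(-v)\le N(v)$, and then $N(-v)\le p/2$. Hence $\kappa<1/2$.

*Three solutions force $\rho>1/3$.* Let $a^1,a^2,a^3$ be distinct solutions. Let $\tau_k$ be the image of $(a_k^1,a_k^2,a_k^3)$ in the plane $\mathbb R^3/\mathbb R(1,1,1)$, and let $N(v)$ now count the $k$ with $\tau_k=v$. The plane contains three distinct lines on which two coordinates agree. Define $\chi$ to be $0$ at the origin, $1$ elsewhere on these lines, and $2$ off them.

At least $\chi(\tau_j+\tau_k)$ of the three solutions violate equation $jk$. Therefore, with $v=\tau_j$,
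$$3(\rho p-1)\ \ge\ \sum_{k=1}^p\chi(v+\tau_k)-2\ =\ p-2-N(-v)+\#\{k:\chi(v+\tau_k)=2\}.$$
It suffices to find an occurring value $v$ for which the last count is at least $N(-v)$, since then $3\rho p\ge p+1$.

This is immediate if some occurring $v$ has $N(-v)=0$, so assume that the occurring values are closed under negation. If one of them has $\chi(v)=2$, choose its sign so that $N(v)\ge N(-v)$, and use $\chi(2v)=2$.

Otherwise all occurring values lie on the three lines. Choose an occurring $v\ne0$ that minimizes $N(-v)$. Because the solutions are distinct, some occurring $w\ne0$ lies on a second line. The vectors $v+w$ and $v-w$ avoid the first two lines. They are linearly independent, so one of them also avoids the third. Since $N(w)$ and $N(-w)$ are both at least $N(-v)$, this $v$ works.

Together with the case $M=2$ of (ii), this determines $K(\rho)$ for $\rho\le1/3$. For $\rho\ge1/2$, the matrices $\mathrm{diag}(1+x,1-x)$ with $|x|<1$ are all $\rho$-sparse and have the same variation matrix. ∎

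### A.3 Proof of Theorem 2.1(iii)

For the lower bound, take $M=\lceil1/\kappa\rceil-1$ in (ii) and use $\binom M{\lfloor M/2\rfloor}\ge2^M/(M+1)$.

For the upper bound, let $\mathcal A\neq\emptyset$ be the set of solutions for a real array $c$. Put $q=2/\kappa$ and $\varepsilon=\kappa^3/8$.

**Step 1: each coordinate takes at most $q$ values.** A triangle $jkl$ in the agreement graph of $a$ gives $a_j=(c_{jk}+c_{jl}-c_{kl})/2$. Different values of $a_j$ therefore use disjoint sets of pairs $(k,l)$, and the claim follows from (4). In particular, $\mathcal A$ is finite.

**Step 2: passing to a nearly binary subfamily.** Let $t_0=\lceil18\log(2/\varepsilon)\rceil$, and draw $k_1,\dots,k_{t_0}$ independently and uniformly from $[p]$. Let $B_j(a)$ be the set of values that occur more than $t_0/3$ times among the votes $c_{jk_i}-a_{k_i}$. It has at most two elements.

Each vote equals $a_j$ with probability above $1/2$. Hoeffding's inequality gives
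$$\Pr\{a_j\notin B_j(a)\}\le e^{-t_0/18}\le\varepsilon/2.$$
By Markov's inequality and averaging over $a$, there is a draw for which at least half of the solutions have $a_j\in B_j(a)$ for all but at most $\varepsilon p$ indices $j$. Fix this draw.

Partition these solutions by $(a_{k_1},\dots,a_{k_{t_0}})$, and keep the largest of the at most $q^{t_0}$ classes. On this class the sets $B_k$ do not depend on $a$. Enlarge each to a two-point set $B_k=\{l_k,r_k\}$ with $l_k<r_k$, and define
$$y_k(a)=\mathbf 1(a_k=l_k),\qquad\bar y(a)=\frac1p\sum_ky_k(a).$$
Partition once more by placing $\bar y(a)$ in one of $\lceil1/\varepsilon\rceil$ intervals of length at most $\varepsilon$. The largest class $\mathcal B$ satisfies
$$\log_2|\mathcal A|\le\log_2|\mathcal B|+O\{\log^2(e/\kappa)\}.\tag{5}$$
Every $a\in\mathcal B$ has at most $\varepsilon p$ coordinates with $a_k\notin B_k$, and $\bar y$ varies by at most $\varepsilon$ on $\mathcal B$.

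**Step 3: separating two values of a coordinate.** Fix $j$ and two values $u>u'$ taken by $a_j$ on $\mathcal B$. Let
$$P=\{k:c_{jk}=u+r_k\},\qquad Q=\{k:c_{jk}=u'+l_k\}.$$
These sets are disjoint, because $u+r_k>u'+l_k$. Define
$$\sigma_k=\mathbf 1(k\in P)-\mathbf 1(k\in Q),\qquad Z_k=\mathbf 1(k\in Q)(1-y_k)-\mathbf 1(k\in P)\,y_k.$$
Whenever $a_k\in B_k$, we have
$$\begin{aligned}\mathbf 1(u+a_k=c_{jk})&\le y_k+\sigma_k+2(1-2^{-Z_k}),\\ \mathbf 1(u'+a_k=c_{jk})&\le1-y_k-\sigma_k+2(1-2^{Z_k}).\end{aligned}\tag{6}$$
To check this, consider three cases.

- If $k\in P$, the right sides are $1-y_k$ and $0$. Both inequalities are equalities, since $u+r_k$ is strictly the largest of the four possible sums.
- If $k\in Q$, the right sides are $0$ and $y_k$. Both are equalities, since $u'+l_k$ is strictly the smallest sum.
- Otherwise the right sides are $y_k$ and $1-y_k$. The first equation can hold only if $a_k=l_k$, and the second only if $a_k=r_k$.

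The right sides are always nonnegative, so (6) fails by at most one when $a_k\notin B_k$.

Take $a,a'\in\mathcal B$ with $a_j=u$ and $a'_j=u'$. Put
$$\mu(a)=\frac1p\sum_k2^{-Z_k(a)},\qquad\mu'(a')=\frac1p\sum_k2^{Z_k(a')}.$$
Average the first line of (6) over $k$ for $a$, and the second for $a'$. Each left side averages to at least $(1+\kappa)/2$. When we add the results, the $\sigma_k$ cancel, leaving
$$1+\kappa-2\varepsilon\le1+\bar y(a)-\bar y(a')+4-2\{\mu(a)+\mu'(a')\}.$$
With $\beta=(\kappa-3\varepsilon)/4$, it follows that
$$\sqrt{\mu(a)\mu'(a')}\le\frac{\mu(a)+\mu'(a')}2\le1-\beta.\tag{7}$$

Now let $a$ be uniform on $\mathcal B$. Draw new independent uniform indices $k_1,k_2,\dots$, and let $Y_m=(k_i,a_{k_i})_{i\le m}$. Write $\mathbb P_u$ for the law of $Y_m$ given $a_j=u$. The sum $S=\sum_{i\le m}Z_{k_i}(a)$ is a function of $Y_m$. Given $a$, the expectations of $2^{-S}$ and $2^S$ are $\mu(a)^m$ and $\mu'(a)^m$. Cauchy–Schwarz and (7) therefore give
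$$\sum_Y\sqrt{\mathbb P_u(Y)\mathbb P_{u'}(Y)}\le\sqrt{\mathbb E_u2^{-S}\;\mathbb E_{u'}2^{S}}\le(1-\beta)^m.\tag{8}$$

**Step 4: counting by entropy.** Let $\mathrm{Ent}$ denote entropy in bits. For a probability vector $\pi$, with sums over ordered pairs in its support,
$$\mathrm{Ent}(\pi)\le\sum_{u\ne u'}\pi_u\log_2\Big(1+\frac{\pi_{u'}}{\pi_u}\Big)\le\sum_{u\ne u'}\sqrt{\pi_u\pi_{u'}}.\tag{9}$$
The first inequality uses $1+\sum_ix_i\le\prod_i(1+x_i)$ for $x_i\ge0$. For the second, combine the terms $(u,u')$ and $(u',u)$, and use the binary entropy bound $\mathrm{Ent}(x,1-x)\le2\sqrt{x(1-x)}$ (Lin, 1991).

Let $\pi_{ju}=\Pr(a_j=u)$. Apply (9) to the conditional law of $a_j$ given $Y_m$, take expectations, and use (8). This gives
$$\mathrm{Ent}(a_j\mid Y_m)\le(1-\beta)^m\Big\{\Big(\sum_u\sqrt{\pi_{ju}}\Big)^2-1\Big\}.$$
Put $\varepsilon_j=\Pr(a_j\notin B_j)$. By Step 1, $\sum_u\sqrt{\pi_{ju}}\le\sqrt2+\sqrt{q\varepsilon_j}$. The $\varepsilon_j$ average to at most $\varepsilon$. By concavity, the expression in braces thus averages to at most $(\sqrt2+\kappa/2)^2-1\le1+2\kappa$.

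Every index is eventually drawn, so the mutual information between $a$ and $Y_m$ tends to $\mathrm{Ent}(a)$. The chain rule gives
$$\log_2|\mathcal B|=\sum_{m\ge0}\frac1p\sum_{j=1}^p\mathrm{Ent}(a_j\mid Y_m)\le\frac{1+2\kappa}\beta=\frac4\kappa+O(1).$$
Combining this with (5) completes the proof. ∎

### A.4 Proof of Proposition 3

Write $K=K(\rho)$. Let $a^0,\dots,a^K$ be $\eta$-solutions with agreement graphs $G_0,\dots,G_K$, and put $f^i=a^i-a^0$. Then
$$\|f^i_j+f^i_k-f^{i'}_j-f^{i'}_k\|_2\le2\eta\qquad\text{for }jk\in G_i\cap G_{i'}.\tag{10}$$

Fix $i\ge1$. The graph $G_0\cap G_i$ has minimum degree at least $\kappa p$. A maximal set of vertices with pairwise disjoint neighborhoods in this graph therefore has at most $1/\kappa$ members. Assign every vertex to a member with which it shares a neighbor. By (10) and $f^0=0$, the values of $f^i$ at two vertices with a common neighbor differ by at most $4\eta$. Hence $f^i$ has diameter at most $8\eta$ on each resulting cell.

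The common refinement of these $K$ partitions has at most $R=\kappa^{-K}$ cells. Let $s(j)$ be the cell containing $j$, and let $g^i_s$ be the value of $f^i$ at a fixed representative of cell $s$. Consider the linear system
$$z^i_{s(j)}+z^i_{s(k)}-z^{i'}_{s(j)}-z^{i'}_{s(k)}=0\qquad\text{for all }i<i'\text{ and }jk\in G_i\cap G_{i'}.\tag{11}$$
After repeated equations are deleted, its matrix $A$ has at most $(K+1)^2R^2$ rows and $(K+1)R$ columns, with entries in $\{0,\pm1,\pm2\}$. For fixed $\rho$ there are finitely many such matrices. The operator norm of the pseudoinverse $A^+$ is thus bounded in terms of $\rho$ alone.

Regard $g$ as a matrix with $H$ columns. By (10), every row of $Ag$ has norm at most $2\eta+4\cdot8\eta=34\eta$. Hence $z=g-A^+Ag$ satisfies (11), and
$$\|z-g\|_F\le34(K+1)R\,\|A^+\|\,\eta\le D_0\eta,$$
where $D_0$ depends only on $\rho$.

Define $\tilde a^i_j=z^i_{s(j)}$. Set $\tilde c_{jk}=\tilde a^i_j+\tilde a^i_k$ if $jk\in G_i$ for some $i$, and $\tilde c_{jk}=0$ otherwise. This is well defined by (11). All $K+1$ vectors $\tilde a^i$ are exact solutions for $\tilde c$, so two of them coincide by Proposition 2. Since $\|\tilde a^i-f^i\|_\infty\le(8+D_0)\eta$, the corresponding $a^i$ are within $2(8+D_0)\eta$ of each other. ∎

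### A.5 Proof of Theorem 4.1

*Concentration.* We first show that, with probability at least $1-1/p$,
$$\max_{j,k}\|\widehat{\boldsymbol\Theta}_{\cdot jk}-\boldsymbol\Theta^*_{\cdot jk}\|_2\le\delta.\tag{12}$$

Under B1, fix $j,k$, and let $\xi_h=\widehat\Theta_{(h)jk}-\mathbb E\widehat\Theta_{(h)jk}$. Changing one observation changes $\xi_h$ by at most $16L^2$ divided by the sample size. By the bounded differences inequality, $\xi_h$ is sub-Gaussian with variance proxy $\nu^2=64L^4/n$, and so $\mathbb E\exp\{\xi_h^2/(4\nu^2)\}\le\sqrt2$. Independence across populations gives
$$\Pr\Big\{\sum_h\xi_h^2>4\nu^2(H+3\log p)\Big\}\le p^{-3}.$$
The bias of each sample variance is at most $4L^2/n$. A union bound now proves (12).

Under B2, each log-ratio has sub-Gaussian norm at most $2L$. Apply Bernstein's inequality to the squares of the centered log-ratios, and the sub-Gaussian tail bound to their mean. This gives
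$$|\widehat\Theta_{jk}-\Theta^*_{jk}|\le CL^2(\sqrt{x/n}+x/n)$$
with probability at least $1-4e^{-x}$. Taking $x=5\log p$ and a union bound proves (12).

*One candidate is accurate.* Let $G^*$ be the graph of zero off-diagonal fibers of $\boldsymbol\Omega^*$. For one draw in Step 1, call $j$ *good* if more than half of the $k_i$ are its neighbors in $G^*$. Call the draw successful if every $k_i$ lies in a triangle of $G^*$ with two drawn indices, and fewer than $\kappa p/2$ vertices are not good.

Given $k_i$, the other draws contain $\lfloor(t-1)/2\rfloor$ independent pairs. By (4), the triangle condition fails with probability at most $te^{-\kappa(t-2)/4}$. By Hoeffding's and Markov's inequalities, the other condition fails with probability at most $(2/\kappa)e^{-\kappa^2t/2}$. By (3), some repetition is therefore successful with probability at least $1-1/p$.

Assume this and (12), and consider an assignment that gives each $k_i$ a triangle. Then $v_i$ is within $1.5\delta$ of $\boldsymbol\omega^*_{k_i}$. By (2), $w_j$ is within $7.5\delta$ of $\boldsymbol\omega^*_j$ for every good $j$. Every vertex has more than $p/2$ good neighbors, so a second use of (2) gives $\|a-\boldsymbol\omega^*\|_\infty\le26\delta$. This $a$ is a $53\delta$-solution, and is kept.

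*It is close to an early output.* Suppose $a$ were farther than $53D\delta$ from each of the first $K(\rho)$ candidates. By the farthest-first rule, the first $K(\rho)+1$ candidates would then be pairwise farther apart than $53D\delta$. This contradicts Proposition 3.

So one of the first $K(\rho)$ candidates is within $(26+53D)\delta$ of $\boldsymbol\omega^*$. Take $c_1\ge27+53D$. Before thresholding, every fiber of its tensor is within $\gamma$ of the truth. Thresholding removes every off-diagonal fiber whose true value is zero, and moves each other off-diagonal fiber by at most $\gamma$. The stated bounds follow. ∎

### A.6 Proof of Theorem 4.2

Choose distinct positive definite $\rho$-sparse matrices $\Sigma^0,\dots,\Sigma^m$, of some order $p_0$, with a common variation matrix $\Theta$. Their diagonals are distinct by (1). Let $\Delta>0$ be the least Euclidean distance between two of these diagonals.

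Let $F=I-\mathbf 1\mathbf 1^\top/p_0$. The matrix $\Gamma=F\Sigma^iF=-F\Theta F/2$ does not depend on $i$. If $U\sim N(0,\Sigma^i)$, regressing the average of its coordinates on $FU$ gives
$$U=FU+(\theta_i^\top FU+\lambda_i\zeta)\mathbf 1$$
for a vector $\theta_i$, a scalar $\lambda_i$, and a standard normal $\zeta$ independent of $FU$.

Let $\xi\in\mathbb R^{p_0}$, $\xi_0\in\mathbb R$ and $\xi'\in\mathbb R^p$ consist of independent fair signs. The pair $(\Gamma^{1/2}\xi,\xi_0)$ has the same covariance as $(FU,\zeta)$. Hence
$$V^i=\Gamma^{1/2}\xi+(\theta_i^\top\Gamma^{1/2}\xi+\lambda_i\xi_0)\mathbf 1$$
is bounded and has covariance $\Sigma^i$. In model $i$, let every population follow the law of
$$\log W=V^i\otimes\mathbf 1_r+\xi'.$$
Then B1 holds with $L$ independent of $r$. The covariance matrix $\Sigma^i\otimes\mathbf 1_r\mathbf 1_r^\top+I_p$ is $\rho$-sparse and has all eigenvalues at least one. Changing $i$ adds the same random scalar to every coordinate of $\log W$. The compositions therefore have the same law in all $m+1$ models.

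The diagonal parts of the $m+1$ tensors are at least $\Delta\sqrt{Hr}$ apart. Their off-diagonal parts are at least $\Delta\sqrt{Hr(r-1)}$ apart, because each diagonal entry of $\Sigma^i$ fills an $r\times r$ block. Take $b=\Delta/(3p_0)$. For either loss, a returned tensor can have error below the stated bound for at most one model.

A list of $m$ tensors thus always misses at least one of the $m+1$ models. Its law is the same under all of them, so some model is missed with probability at least $1/(m+1)$. ∎
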